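# The Cyclic Coloring Theorem by Counting Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sparse Hessian matrix can often be estimated from a few gradient differences by grouping its columns and recovering the nonzeroes one after another. Coleman and Cai proved that, for a symmetric pattern with a nonzero diagonal, a partition of the columns permits such a substitution process exactly when it is a cyclic (today, *acyclic*) coloring of the adjacency graph.

We give a short, self-contained proof. One inequality between numbers of bicolored paths replaces the decomposition into forests and the repeated removal of leaves. For any fixed cyclic coloring, the ordering obtained in the proof also computes every unknown with the fewest possible substitutions.

## 1. Introduction

Suppose that the Hessian of $f:R^n\to R$ has a known sparsity pattern, in which every diagonal element is designated nonzero. We seek a symmetric estimate $H$ with this pattern. A mapping $\phi:\{1,\dots,n\}\to\{1,\dots,p\}$ divides the columns into groups, or colors. Given nonzero steplengths $h_1,\dots,h_n$, each color $c$ supplies a direction and a gradient difference,

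$$d_c=\sum_{\phi(i)=c}h_ie_i,\qquad u_c=\nabla f(x+d_c)-\nabla f(x).$$

Since $u_c$ approximates $\nabla^2f(x)\,d_c$, the nonzeroes of $H$ are computed from components of the equations $Hd_c=u_c$. The question is which mappings $\phi$ make this possible.

The grouping of columns goes back to Curtis, Powell, and Reid [1974]. Powell and Toint [1979] brought in symmetry, both for *direct* methods, which read each unknown from a single equation, and for *substitution* methods, which may also use unknowns found earlier. Coleman and Moré [1984] showed that direct methods correspond to colorings of the adjacency graph in which every path on four vertices has at least three colors.

Coleman and Cai [1984] proved the corresponding result for substitution methods, with cycles in place of paths. It is their main theorem, and it is Theorem 2.1 below. To construct the substitution process they first dispose of the diagonal. They then divide the other unknowns into forests, one for each pair of colors, note that the forests can be solved independently, and exhaust each forest by removing leaves. A second procedure, with its own correctness proof, finds the best order of removal. The later accounts known to us retain this scheme of two-colored trees; see Gebremedhin, Tarafdar, Manne, and Pothen [2007], Gebremedhin, Tarafdar, Pothen, and Walther [2009], and Montoison, Dalle, and Gebremedhin [2025].

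The aim here is to do without that construction. We attach a number to each unknown and sort. A single inequality shows that the sorted order works, with no induction and no facts about trees. The same order turns out to be optimal.

Three ingredients are borrowed. The necessity argument, which examines the first unknown solved on a cycle, is Coleman and Cai's; we only extend it to adjacent columns of equal color, a case they regard as clear. Our numbers are, up to a shift by one, the subtree sizes that they introduce after their theorem to measure cost. Finally, the relation $\to$ below is a colored form of the non-backtracking relation on directed edges (Hashimoto [1989]), whose matrix is known to be nilpotent on a tree (see Torres [2020]). The contribution is to define the numbers without reference to trees and to let them prove the theorem.

Section 2 contains the whole proof. Section 3, which is not needed for it, derives the bounds on substitutions and roundoff error from the same numbers. Section 4 compares the two approaches.

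## 2. Substitution Methods and Bicolored Paths

We begin with the matrix definition. Throughout, an ordered pair $(i,j)$ is the position of a designated nonzero, possibly with $i=j$. The positions $(i,j)$ and $(j,i)$ are two ways of writing the same *unknown*. For two positions $(l,i)$ and $(i,j)$, put

$$(l,i)\to(i,j)\quad\text{if}\quad l\ne j\ \text{ and }\ \phi(l)=\phi(j).$$

In words, $l$ is another column in the group of $j$ with a nonzero in row $i$. By symmetry, row $i$ of $Hd_{\phi(j)}=u_{\phi(j)}$ reads

$$h_jH_{ij}=(u_{\phi(j)})_i-\sum_{l:\ (l,i)\to(i,j)}h_lH_{li}. \tag{2.1}$$

The mapping $\phi$ *induces a substitution method* if the unknowns can be ordered so that

> each unknown can be written as $(i,j)$ in such a way that every $(l,i)$ with $(l,i)\to(i,j)$ is an earlier unknown.

We then say that the unknown is *computed as* $(i,j)$. This is exactly the definition of Coleman and Cai, whose two alternatives are the two ways of writing the unknown.

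The adjacency graph $G(H)$ has vertices $1,\dots,n$, with distinct $i$ and $j$ adjacent when $(i,j)$ is a nonzero position. A path is a sequence of distinct vertices, each adjacent to the next. A path or cycle is *bicolored* if it uses at most two colors.

**Definition.** The mapping $\phi$ is a *cyclic coloring* of $G(H)$ if adjacent vertices have different colors and no cycle is bicolored.

**Theorem 2.1** (Coleman and Cai). *For a symmetric matrix $H$ with a nonzero diagonal, $\phi$ induces a substitution method if and only if it is a cyclic coloring of $G(H)$.*

The order of the unknowns will come from

$$N(i,j)=\text{the number of bicolored paths whose last two vertices are } i,j,\text{ in that order}.$$

In particular $N(i,i)=0$.

An example shows the idea. Let $H$ be tridiagonal of order 6, with the columns colored by parity. Then $N(i,i+1)=i$ and $N(i+1,i)=6-i$. Write each unknown in the way that makes $N$ smaller, and sort by that value. The diagonal comes first, followed by

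$$(1,2),\ (6,5),\ (2,3),\ (5,4),\ (3,4).$$

This is substitution from both ends toward the middle.

**Proof of Theorem 2.1.** Let $\phi$ be a cyclic coloring. We claim that

$$(l,i)\to(i,j)\quad\Longrightarrow\quad N(l,i)<N(i,j). \tag{2.2}$$

The distinct vertices $l$ and $j$ share a color, so they are not adjacent, and hence $i$ is neither of them. A bicolored path ending in $l,i$ cannot contain $j$, since the edge $ij$ would close a bicolored cycle. Appending $j$ therefore turns these paths into distinct bicolored paths ending in $i,j$. The two-vertex path $i,j$ is one more, which proves (2.2). Now write each unknown in a way that minimizes $N$, and sort by that value, breaking ties arbitrarily. By (2.2), this is a substitution method.

Suppose that $\phi$ is not a cyclic coloring. If adjacent vertices $i$ and $j$ share a color, then

$$(i,i)\to(i,j)\to(j,j)\to(j,i)\to(i,i).$$

Otherwise two colors alternate around some cycle, and its edges form a closed chain of arrows in each direction of travel. In both cases we have a set of unknowns each of which, however written, receives an arrow from another member of the set. No member can be computed before all the others, so there is no substitution method. •

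## 3. The Number of Substitutions

How good is the sorted order? Fix a cyclic coloring $\phi$. By (2.2), a diagonal position receives no arrows, so diagonal elements are read off directly.

Now let $i\ne j$. Apart from the path $i,j$ itself, every path counted by $N(i,j)$ ends in $l,i,j$ for exactly one $l$, and then $(l,i)\to(i,j)$. Thus the argument for (2.2) gives

$$N(i,j)=1+\sum_{l:\ (l,i)\to(i,j)}N(l,i). \tag{3.1}$$

The *cost* of an unknown is the number of terms substituted in its equation (2.1), plus the costs of the unknowns in those terms. It counts all the substitutions that lead to the unknown, and so it bounds the number of other unknowns on which it depends.

**Theorem 3.1.** *Let $\phi$ be a cyclic coloring. In any substitution method induced by $\phi$, an off-diagonal unknown computed as $(i,j)$ has cost $N(i,j)-1\le n-2$. The sorted order of Section 2 minimizes all these costs simultaneously, and makes each at most $\lfloor (n-2)/2\rfloor$.*

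**Proof.** Suppose that an unknown is computed as $(i,j)$, and let $(l,i)\to(i,j)$. The earlier unknown $(l,i)$ cannot have been computed as $(i,l)$, because $(j,i)\to(i,l)$. So it was computed as $(l,i)$. By induction along the order, the cost of $(i,j)$ is the sum in (3.1), which is $N(i,j)-1$. The sorted order always uses the smaller of $N(i,j)$ and $N(j,i)$, and is therefore optimal.

As $N(j,i)\ge1$, both bounds follow from

$$N(i,j)+N(j,i)\le n.$$

To see this, delete the last vertex of each path counted on the left. We obtain distinct paths, in the colors $\phi(i)$ and $\phi(j)$, that meet $\{i,j\}$ only in their last vertex. No two start at the same vertex, since together with the edge $ij$ they would contain a bicolored cycle. •

The same recurrence controls the error. Let $\hat u_c$ be the computed gradient differences, and put

$$M=\max_{c,i}\big|(\hat u_c-\nabla^2f(x)\,d_c)_i\big|,\qquad h=\max_k|h_k|.$$

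Thus $M$ includes both truncation and rounding errors in the differences. As in Coleman and Cai's analysis, the substitutions themselves are taken to be exact.

**Theorem 3.2.** *Let $\phi$ be a cyclic coloring. Let $H$ be computed from the $\hat u_c$ by (2.1), in the sorted order and in exact arithmetic, and put $F=H-\nabla^2f(x)$. For an off-diagonal unknown computed as $(i,j)$,*

$$|F_{ij}|\le N(i,j)\,\frac{Mh}{|h_ih_j|}\le\Big\lfloor\frac n2\Big\rfloor\frac{Mh}{|h_ih_j|}.$$

**Proof.** Subtract from (2.1) the corresponding identity for $\nabla^2f(x)$, and multiply by $h_i$. This gives

$$|h_ih_jF_{ij}|\le Mh+\sum_{l:\ (l,i)\to(i,j)}|h_lh_iF_{li}|.$$

Each unknown in the sum was computed earlier as $(l,i)$. Induction and (3.1) now give $|h_ih_jF_{ij}|\le Mh\,N(i,j)$. By Theorem 3.1, $N(i,j)\le\lfloor n/2\rfloor$. •

These are the bounds of Coleman and Cai's Theorems 2.2–2.4, with the sorted order in place of their algorithm *solve_tree*.

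## 4. Concluding Remarks

The original proof of Theorem 2.1 is already elementary, and we have kept its necessity argument. The simplification lies in the construction of the order. The separate step for the diagonal, the division into forests, the independence of the forests, the existence of leaves, and the induction on their removal are all replaced by (2.2). That inequality needs only the observation that a bicolored path can be extended by one vertex.

The second construction is also no longer needed. An arbitrary removal of leaves may use $n-2$ substitutions for one unknown, which is why Coleman and Cai need a further rule for choosing the leaves. Here the order that proves the characterization is already optimal.

The gain is in the proof, and we claim none in running time or storage. In an implementation it remains sensible to process one two-colored tree at a time.
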